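# Stabilizing Dynamical Systems with Polylogarithmically Many Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discount annealing stabilizes an unknown system by applying policy gradients to a sequence of discounted LQR problems. Existing bounds on the length of this sequence are polynomial in the size of the optimal value matrix $P_\star$, and we show that the original algorithm cannot avoid this. We remove the polynomial dependence by shaping each problem with a fractional power of the previous value matrix. The resulting algorithm solves $O(\log^2\|P_\star\|)$ discounted problems. A variant that takes one Gauss–Newton step per problem makes $O(\log^3\|P_\star\|)$ policy updates in total. Neither bound depends on the dimension or on any other parameter. The method also stabilizes smooth nonlinear systems from ordinary, undamped rollouts, on a ball whose radius is optimal in the worst case up to a constant.

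## 1 Introduction

The convergence theory of policy gradients for the linear quadratic regulator (LQR) starts from a stabilizing controller (Fazel et al., 2018). Perdomo, Umenberger and Simchowitz (2021) showed that policy gradients can also find one. Their algorithm, *discount annealing*, begins with a discount factor $\gamma_0$ so small that the zero controller has finite cost. It then alternates between optimizing the controller and raising the discount factor. Their main theorem bounds the number of rounds by
$$64\,\mathrm{tr}(P_\star)^4\log(1/\gamma_0),$$
where $P_\star$ is the optimal undiscounted value matrix. The update rule of Zhao, Fu and You (2025) lowers this to $O(\mathrm{tr}(P_\star)\log(1/\gamma_0))$, the best published bound that we know of.

The quantity $\mathrm{tr}(P_\star)$ is never smaller than the state dimension, and for underactuated systems it can be exponentially larger. In this paper we ask whether the number of policy updates must grow polynomially with it, and show that it need not.

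### 1.1 Contributions

We introduce *shaped annealing*. Each discounted problem receives an extra quadratic state cost, built from the power $V^{1-\alpha}$ of the most recent value matrix $V$, with $\alpha\approx1/\log\|P_\star\|$. The discount factors follow a fixed schedule that starts at zero.

**Theorem 1 (informal).** *For every stabilizable linear system, shaped annealing finds a stabilizing, near-optimal controller after solving $O(\log^2\|P_\star\|)$ discounted LQR problems by policy gradients. With a slower schedule, one Gauss–Newton step per problem suffices, for a total of $O(\log^3\|P_\star\|)$ policy updates. Both versions tolerate inverse-polynomial errors.*

A sharper analysis of the original algorithm could not give these rates. We exhibit systems on which it needs $\Omega(\|P_\star\|^{1/2})$ rounds, however its discount factors are selected (Proposition 2.2).

For nonlinear systems, Perdomo et al. need a simulator that multiplies the state by $\sqrt\gamma$ after every transition, and they ask whether this is necessary. Shaping makes it unnecessary.

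**Theorem 2 (informal).** *For smooth nonlinear systems, the same $O(\log^3\|P_\star\|)$ updates can be computed from undamped rollouts started at an inverse-polynomial radius. The returned controller is exponentially stabilizing on a radius of order $1/\|P_\star\|$.*

The earlier guarantee was a radius of order $1/\mathrm{tr}(P_\star)^2$.

Our algorithm takes as input an upper bound on $\|P_\star\|$, of which only the logarithm enters the number of updates. It also estimates value matrices, whereas the original algorithm estimates only their traces and gradients. We compute these estimates from the scalar costs of rollouts whose first input is random.

### 1.2 Related work

**Discount methods.** Lamperski (2020) combined policy iteration with an increasing discount factor, and Perdomo et al. (2021) gave finite-time guarantees for policy gradients. Later papers treat continuous time (Ozaslan et al., 2023), explicit update rules (Zhao et al., 2025; Pang et al., 2024), unstable subspaces (Toso et al., 2025), families of systems (Fujinami et al., 2025; Nguyen-Le and Matni, 2026), and output feedback (Zhang et al., 2026). The quantitative analyses in this line certify a relative increase of $\gamma$ that is inversely polynomial in the current cost. Receding-horizon policy gradient (Zhang and Başar, 2023) also needs no stabilizing controller, but it solves one subproblem for each step of its horizon.

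**Shaping and anchoring.** The shaped objective itself is not new. It underlies $\lambda$-policy iteration (Bertsekas and Ioffe, 1996; see Yang et al., 2023, for LQR), $\kappa$-greedy methods (Efroni et al., 2018), and heuristic-guided reinforcement learning (Cheng et al., 2021). Riccati maps are known to be nonexpansive in a multiplicative metric on positive definite matrices (Liverani and Wojtkowski, 1994). Our matrix power is a multiplicative form of anchoring for nonexpansive maps (Halpern, 1967; Lee and Ryu, 2023). Our contribution is to combine these ideas so as to maintain a stability margin proportional to $1-\gamma$.

**Policy iteration and identification.** The Gauss–Newton step is the iteration of Hewer (1971), in the model-free form of Bradtke et al. (1994). Its local quadratic convergence is classical. We bound the relevant constant by a dyadic argument familiar from triangular truncation (Kwapień and Pełczyński, 1970). Methods that identify $(A,B)$ can work from a single batch of data (Dean et al., 2020). Our results concern the efficiency of direct policy search, and we claim no statistical advantage over identification.

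### 1.3 Background on stability and LQR

We consider noiseless dynamics $x_{t+1}=G(x_t,u_t)$ with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $G(0,0)=0$. A controller $u_t=Kx_t$ is *$(m,\kappa)$-exponentially stable on radius $r$* if $\|x_t\|\le me^{-\kappa t}\|x_0\|$ whenever $\|x_0\|\le r$. For linear systems we omit the radius.

Throughout, $(A,B)$ is the Jacobian of $G$ at the origin and is assumed stabilizable. We use the cost matrices $Q=R=I$, as discount annealing does. Matrix norms are operator norms unless marked otherwise, and $\|x\|_M^2=x^\top Mx$. Let
$$F_K=A+BK,\qquad T_K(S)=I+K^\top K+F_K^\top SF_K .$$
The map $T_K$ is monotone, and $T_K(cS)\preceq cT_K(S)$ for $c\ge1$. A stabilizing $K$ has value matrix $P_K=T_K(P_K)$. The optimal controller $K_\star$ has value matrix $P_\star\succeq I$.

We also use the Löwner–Heinz inequality (Bhatia, 1997, Theorem V.1.9): for $\alpha\in(0,1)$ and $c>0$,
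$$0\preceq X\preceq cY\quad\Longrightarrow\quad X^{1-\alpha}\preceq c^{1-\alpha}Y^{1-\alpha}.\tag{1.1}$$

## 2 Stabilizing Linear Dynamical Systems

In this section $G(x,u)=Ax+Bu$.

**Definition 2.1 (Shaped objective).** For $\gamma\in[0,1]$ and $W\succeq0$, the shaped cost of a trajectory is
$$\sum_{t\ge0}\gamma^tc_t,\qquad c_t=\|x_t\|^2+\|u_t\|^2+(1-\gamma)\|x_{t+1}\|_W^2,$$
with $0^0=1$. Under the controller $K$ it equals $x_0^\top P(K\mid\gamma,W)x_0$.

When finite, $P=P(K\mid\gamma,W)$ satisfies $P=T_K((1-\gamma)W+\gamma P)\succeq I$. The ordinary discounted objective is $J(K\mid\gamma)=\mathrm{tr}\,P(K\mid\gamma,0)$. For $\gamma>0$, the identity
$$(1-\gamma)\|x_0\|_W^2+\gamma\sum_t\gamma^tc_t=\sum_t\gamma^t\Big(\|x_t\|^2_{(1-\gamma)W+\gamma I}+\gamma\|u_t\|^2\Big)\tag{2.1}$$
shows that the shaped problem is a standard discounted LQR problem. For $\gamma=0$ it is a one-step least-squares problem. In both cases a single gain is optimal among all input sequences, from every initial state. We write $P^\circ(\gamma,W)$ for its value matrix.

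**Lemma 2.1.** *The shaped objective has the following properties.*

a) *If $U\succeq0$, $\xi\in[0,1)$ and $T_K((1-\gamma)W+\gamma U)\preceq U+\xi I$, then $P(K\mid\gamma,W)\preceq U/(1-\xi)$.*

b) *If $0\preceq W'\preceq cW$ with $c\ge1$, then $P(K\mid\gamma,W')\preceq cP(K\mid\gamma,W)$.*

c) *If $W\preceq2P_\star$, then $P^\circ(\gamma,W)\preceq2P_\star$.*

d) *Let $1-\gamma'=(1-\eta)(1-\gamma)$ with $0<\eta<1/4$. Then $P^\circ(\gamma',W)\succeq(1-\eta)P^\circ(\gamma,W)$. If $P(K\mid\gamma,W)\preceq4W$, then $P(K\mid\gamma',W)\preceq P(K\mid\gamma,W)/(1-4\eta)$.*

Part d) is the reason for shaping. While the value matrix is at most $4W$, the effective horizon $1/(1-\gamma)$ can grow geometrically, however large the cost is. The next proposition shows that the unshaped objective allows nothing comparable.

**Proposition 2.2 (Unshaped annealing is slow).** *Let $d_x=d_u=d$, $A=\mathrm{diag}(e^{1/d},e^{2/d},\dots,e)$ and $B=10^{-3}d^{-1}I$. Then $\|P_\star\|\le10^7d^2$. Suppose that $0<\gamma_0\le\dots\le\gamma_T=1$, that $\gamma_0<\rho(A)^{-2}$, and that for all $t<T$,*
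$$J(K_{t+1}\mid\gamma_t)\le\min_KJ(K\mid\gamma_t)+d,\qquad J(K_{t+1}\mid\gamma_{t+1})<\infty .$$
*Then $T\ge d/15$. In particular, $T=\Omega(\|P_\star\|^{1/2})$ and $T=\Omega(\mathrm{tr}(P_\star)^{1/3})$.*

Every run of the algorithm of Perdomo et al. satisfies these hypotheses. They also prove that cost matrices fixed in advance cannot make a single discounted problem yield a stabilizing controller. That result does not apply here, because our shaping matrices are learned, using the following queries.

**Definition 2.2 (Value queries).** Suppose $P=P(K\mid\gamma,W)$ is finite. If we start from $z=(x_0,u_0)$ and follow $K$ thereafter, the shaped cost is $z^\top\Theta z$, where
$$\Theta=I+[A\ B]^\top\big((1-\gamma)W+\gamma P\big)[A\ B].$$
The query $\epsilon\text{-}\mathtt{Value}(K,\gamma,W)$ returns a symmetric $\widehat\Theta$ with $\Theta\preceq\widehat\Theta\preceq(1+\epsilon)\Theta$.

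For a gain $L$ we write $\Theta[L]=[I\ L^\top]\,\Theta\,[I\ L^\top]^\top$, so that $\Theta[K]=P$. Proposition 3.2 implements these queries from rollouts.

---

**Shaped Annealing**

**Input:** $p\ge\|P_\star\|$. Set $\ell=\log_2(16p)$, $\alpha=1/\ell$ and $k_0=\lceil\ell\log(2\ell)\rceil$.

Set $s=1$ (*long-step version*) or $s=\alpha/20$ (*single-step version*), and $\eta=\alpha s/20$.

**Initialize:** $K_0=0$, $W_0=I$, $\gamma_0=0$.

**For** $k=0,1,\dots$

1. Improve the controller.
   - *Long-step:* run gradient descent on $\mathrm{tr}\,P(\cdot\mid\gamma_k,W_k)$ from $K_k$ to obtain an $\eta/2$-suboptimal $K_{k+1}$.
   - *Single-step:* query $\widehat\Theta=\epsilon\text{-}\mathtt{Value}(K_k,\gamma_k,W_k)$ and set $K_{k+1}=-\widehat\Theta_{uu}^{-1}\widehat\Theta_{ux}$.
2. Query $\widehat\Theta=\epsilon\text{-}\mathtt{Value}(K_{k+1},\gamma_k,W_k)$ and set $V_k=\widehat\Theta[K_{k+1}]$.
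3. If $k<k_0$, set $W_{k+1}=V_k^{1-\alpha}$ and $\gamma_{k+1}=0$. Otherwise set
$$W_{k+1}=(1-s)W_k+sV_k^{1-\alpha},\qquad1-\gamma_{k+1}=(1-\eta)(1-\gamma_k).$$
4. If $1-\gamma_k\le\eta/(6p)$, return $\widehat K=K_{k+1}$.

*Figure 1: The shaped annealing algorithm. Since $p\ge1$, we have $\ell\ge4$ and $\eta\le1/80$.*

---

By Lemma 2.1 b), the map from $W$ to the value matrix does not expand ratios, but it need not contract them. Composing it with the power $1-\alpha$ makes it contract, and the slack gained in each round pays for the next increase of $\gamma$. Since $(16p)^\alpha=2$, the power changes the matrices that we encounter by a factor of at most two.

**Theorem 1 (Linear Systems).** *Let $(A,B)$ be stabilizable, $p\ge\|P_\star\|$ and $\epsilon\le(\eta/(50p))^2$.*

a) *Both versions return a controller with $P_{\widehat K}\preceq1.1P_\star$. It is $\big(\sqrt{2\|P_\star\|},(4\|P_\star\|)^{-1}\big)$-exponentially stable.*

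b) *The number of rounds is at most $k_0+1+\lceil\eta^{-1}\log(6p/\eta)\rceil$. This is $O(\ell^2)$ for the long-step version and $O(\ell^3)$ for the single-step version, with universal constants.*

c) *A long-step round uses one value query and $\mathrm{poly}(p,d_x,\|A\|,\|B\|)$ gradients, each with inverse-polynomial accuracy.*

d) *A single-step round uses two value queries and makes one policy update.*

For the proof, write
$$P_k=P(K_k\mid\gamma_k,W_k),\qquad P_k^+=P(K_{k+1}\mid\gamma_k,W_k),\qquad P_k^\circ=P^\circ(\gamma_k,W_k).$$
Call round $k$ *accurate* if
$$P_k^+\preceq V_k\preceq e^\eta P_k^\circ.\tag{2.2}$$
The following invariant does not depend on how Step 1 is carried out.

**Proposition 2.3.** *Suppose rounds $0,\dots,k$ are accurate.*

i) *We have $I\preceq W_j\preceq2P_\star$ for $j\le k+1$, and $I\preceq V_k\preceq3pI$.*

ii) *If $k\ge k_0$, then $V_k^{1-\alpha}\preceq2W_k$.*

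iii) *If $k\ge k_0$, then $(1-s)W_k\preceq W_{k+1}\preceq(1+s)W_k$. Moreover, $\widetilde P_k:=P(K_{k+1}\mid\gamma_k,W_{k+1})$ satisfies*
$$(1-4\eta)P_{k+1}\preceq\widetilde P_k\preceq(1+s)V_k\preceq4W_{k+1}.$$

*Proof.* For i), suppose $I\preceq W_j\preceq2P_\star$. Accuracy and Lemma 2.1 c) give $I\preceq V_j\preceq2e^\eta P_\star\preceq3pI$. Since $\eta\le\alpha\log2$ and $P_\star\succeq I$, (1.1) gives
$$I\preceq V_j^{1-\alpha}\preceq(2e^\eta)^{1-\alpha}P_\star^{1-\alpha}\preceq2P_\star .$$
Hence $I\preceq W_{j+1}\preceq2P_\star$, and i) follows by induction. Because $(3p)^\alpha\le2$, we also have
$$V_j\preceq2V_j^{1-\alpha}.\tag{2.3}$$

Next we prove ii) for $k=k_0$. Suppose $j<k_0$ and $V_j^{1-\alpha}\preceq e^{a_j}W_j$ with $a_j\ge0$. Then $W_{j+1}\preceq e^{a_j}W_j$, so Lemma 2.1 b) gives $V_{j+1}\preceq e^\eta P_{j+1}\preceq e^{\eta+a_j}V_j$. By (1.1) and $W_{j+1}=V_j^{1-\alpha}$, we may take $a_{j+1}=(1-\alpha)(a_j+\eta)$. By i) we may take $a_0=\ell$. Therefore
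$$a_{k_0}\le\ell e^{-\alpha k_0}+\eta/\alpha\le\tfrac12+\tfrac1{20}<\log2 .$$

Now suppose ii) holds at some $k\ge k_0$. The update in Step 3 gives the two-sided bound on $W_{k+1}$ in iii), and also
$$2W_{k+1}=2(1-s)W_k+2sV_k^{1-\alpha}\succeq(1+s)V_k^{1-\alpha}.\tag{2.4}$$
Lemma 2.1 b), (2.3) and (2.4) yield $\widetilde P_k\preceq(1+s)V_k\preceq4W_{k+1}$. Lemma 2.1 d) then gives the remaining inequality of iii).

Finally, suppose round $k+1$ is also accurate. Since $(1-4\eta)^{-1}\le e^{5\eta}$, we have $V_{k+1}\preceq e^\eta P_{k+1}\preceq e^{6\eta}(1+s)V_k$. By (1.1) and (2.4),
$$V_{k+1}^{1-\alpha}\preceq e^{6\eta}(1+s)^{1-\alpha}V_k^{1-\alpha}\preceq2e^{6\eta}(1+s)^{-\alpha}W_{k+1}\preceq2W_{k+1}.$$
The last step uses $\alpha\log(1+s)\ge\alpha s/2=10\eta$. This is ii) at $k+1$. ∎

*Proof of Theorem 1.* Parts b) and d) can be read off from Figure 1. In Appendix A.1 we prove c) and show that every round of either version is accurate. Here we deduce a).

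Let $k$ be the last round, $P=P_k^+\preceq3pI$ and $\lambda=1-\gamma_k\le\eta/(6p)$. Then
$$T_{\widehat K}(P)\preceq\gamma_k^{-1}T_{\widehat K}(\gamma_kP)\preceq\gamma_k^{-1}P\preceq P+2\lambda P\preceq P+\eta I .$$
Lemma 2.1 a) with $\gamma=1$ shows that $\widehat K$ is stabilizing and that $P_{\widehat K}\preceq P/(1-\eta)$.

Since $W_k\preceq2pI$, the shaped cost of $K_\star$ is at most $1+2p\lambda\le e^\eta$ times its undiscounted cost. Thus $P_k^\circ\preceq e^\eta P_\star$, and (2.2) gives
$$P_{\widehat K}\preceq\frac{e^{2\eta}}{1-\eta}P_\star\preceq1.1P_\star .$$

With $q=2\|P_\star\|$ we have $I\preceq P_{\widehat K}\preceq qI$ and $F_{\widehat K}^\top P_{\widehat K}F_{\widehat K}\preceq(1-1/q)P_{\widehat K}$. Hence $\|x_t\|^2\le qe^{-t/q}\|x_0\|^2$. ∎

## 3 Stabilizing Nonlinear Dynamical Systems

We now let $G$ be nonlinear, under the smoothness condition of Perdomo et al. All value matrices refer to the linearization $(A,B)$.

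**Assumption 1 (Local smoothness).** The map $G$ is continuously differentiable, and $\|\nabla G(x,u)-\nabla G(0,0)\|\le\beta_{\rm nl}(\|x\|+\|u\|)$ whenever $\|x\|+\|u\|\le r_{\rm nl}$.

Integrating along the segment from $0$ to such a point $z=(x,u)$ gives
$$G(z)=Ax+Bu+f(z),\qquad\|f(z)\|\le\beta_{\rm nl}\|z\|^2.\tag{3.1}$$

A controller with finite discounted cost may be unstable. An undamped rollout may therefore leave the region where (3.1) is useful before the discounted sum has converged. Shaping prevents this by tying the growth rate of the state to the decay rate of the sum.

**Lemma 3.1.** *Let $\lambda=1-\gamma$ and suppose $P=P(K\mid\gamma,W)\preceq5W$. Then*
$$F_K^\top PF_K\preceq e^{4\lambda}P,\qquad\gamma F_K^\top PF_K\preceq e^{-\lambda/5}P .$$

*Proof.* We have $P\succeq F_K^\top(\lambda W+\gamma P)F_K\succeq(1-4\lambda/5)F_K^\top PF_K$. For $\lambda\in[0,1]$, both $(1-4\lambda/5)^{-1}\le1+4\lambda$ and $\gamma/(1-4\lambda/5)\le1-\lambda/5$ hold. ∎

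Truncating the sum with relative error $\nu$ takes about $5\lambda^{-1}\log(1/\nu)$ steps. During that time the state grows only polynomially in $1/\nu$. This gives the following estimator. Let $n=d_x+d_u$ and $a\ge\max\{1,\|[A\ B]\|\}$.

**Proposition 3.2.** *Let $\epsilon,\delta\in(0,1)$, $\lambda=1-\gamma>0$ and $0\preceq W\preceq2pI$. Suppose that $\gamma=0$ or $P(K\mid\gamma,W)\preceq5W$. Then $\epsilon\text{-}\mathtt{Value}(K,\gamma,W)$ can be answered, with probability at least $1-\delta$, from the scalar shaped costs of $O(n^2\log(n/\delta))$ rollouts of $G$ of length $O(\lambda^{-1}\log(pan/\epsilon))$. The pairs $(x_0,u_0)$ are drawn uniformly from a sphere of any radius*
$$r\le\min\{r_{\rm nl},1/\beta_{\rm nl}\}\big/\mathrm{poly}(p,a,n,1/\epsilon,1/\lambda).$$
*For linear systems the radius is unrestricted.*

The second ingredient transfers stability from the linearization to $G$.

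**Lemma 3.3.** *If $\|P_K\|\le q$, then $K$ is $(\sqrt q,(4q)^{-1})$-exponentially stable for $G$ on radius $\min\{r_{\rm nl}/\sqrt{2q},\ 1/(4\beta_{\rm nl}q)\}$.*

**Theorem 2 (Nonlinear Systems).** *Let $G$ satisfy Assumption 1 and let $p\ge\|P_\star\|$. Run the single-step version with $\epsilon=(\eta/(50p))^2$, answering its queries by Proposition 3.2 from undamped rollouts at radius $\min\{r_{\rm nl},1/\beta_{\rm nl}\}/\mathrm{poly}(p,a,n)$. With probability at least $1-\delta$:*

a) *The returned controller is $\big(\sqrt{2\|P_\star\|},(8\|P_\star\|)^{-1}\big)$-exponentially stable for $G$ on radius*
$$\min\Big\{\frac{r_{\rm nl}}{2\|P_\star\|^{1/2}},\ \frac1{8\beta_{\rm nl}\|P_\star\|}\Big\}.$$

b) *The algorithm makes $O(\ell^3)$ policy updates.*

c) *It uses $O(n^2\ell^3\log(n\ell/\delta))$ rollouts in total, each of length $O(p\ell^2\log(pan))$.*

Neither term of the radius can be improved by more than a constant factor, whatever controller is used.

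For the first term, take $G(x,u)=2x+b\phi(u)$ with $0<b\le1$. Here $\phi$ is smooth, equals the identity on $[-r_{\rm nl},r_{\rm nl}]$, and satisfies $|\phi|\le2r_{\rm nl}$. The deadbeat controller shows that $P_\star\le5/b^2$. No state larger than $2br_{\rm nl}$ can be driven to zero, and $2br_{\rm nl}\le5r_{\rm nl}/\sqrt{P_\star}$.

For the second term, take $G(x,u)=cx+\beta_{\rm nl}x^2/2$ with $0<c<1$. Then $P_\star=1/(1-c^2)$, and there is another equilibrium at $2(1-c)/\beta_{\rm nl}\le2/(\beta_{\rm nl}P_\star)$.

## 4 Discussion

Optimal discounted controllers can have very small stability margins, and this is what makes unshaped annealing slow. A learned shaping term keeps the margin proportional to $1-\gamma$. That property accounts for both the polylogarithmic number of rounds and the use of undamped rollouts.

We do not know whether the exponents $2$ and $3$ in Theorem 1 are optimal. The length of each rollout remains nearly linear in $p$, and the polynomial in the sampling radius has a large degree that we have not tried to reduce. It also remains open whether the original, unshaped algorithm can be run without damping at an inverse-polynomial radius.

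## A Deferred Proofs for the Linear Setting

### A.1 Accuracy of every round: completing the proof of Theorem 1

We argue by induction on $k$, so Proposition 2.3 is available for all earlier rounds. The inequality $P_k^+\preceq V_k\preceq(1+\epsilon)P_k^+$ follows from Definition 2.2.

**Long-step version.** We use the following result of Fazel et al. (2018, Theorems 7 and 31; see also Lemma A.3 of Perdomo et al.). Consider an undiscounted LQR problem with data $(A,B,Q,R)$, where $Q,R\succ0$, an isotropic initial state, and an initial gain of cost $C_0<\infty$. Gradient descent with a suitable constant step size becomes $\xi$-suboptimal after a number of steps polynomial in $\|A\|,\|B\|,\|R\|,\|Q^{-1}\|,\|R^{-1}\|,C_0$ and $1/\xi$. It tolerates gradient errors that are inversely polynomial in the same quantities.

If $k>k_0$, then $\gamma_k\ge\eta$. By (2.1), the objective $(1-\gamma_k)\mathrm{tr}\,W_k+\gamma_k\,\mathrm{tr}\,P(\cdot\mid\gamma_k,W_k)$ is an LQR cost for the dynamics $(\sqrt{\gamma_k}A,\sqrt{\gamma_k}B)$. Its cost matrices have eigenvalues in $[\eta,2p]$. Proposition 2.3 gives $P_k\preceq5W_k$, so the initial cost is at most $10pd_x$. The cited result applies with $\xi=\eta^2/2$.

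If $k\le k_0$, the objective is a quadratic whose Hessian has eigenvalues in $[2,\,2+4p\|B\|^2]$. Its initial value is polynomially bounded, because $P_0=I+A^\top A$ and $P_k\preceq2pV_{k-1}$ for $k\ge1$. Gradient descent again needs polynomially many steps and tolerates inverse-polynomial errors. This proves c).

In both cases $P_k^+-P_k^\circ$ is positive semidefinite with trace at most $\eta/2$, and $P_k^\circ\succeq I$. Hence $V_k\preceq(1+\epsilon)(1+\eta/2)P_k^\circ\preceq e^\eta P_k^\circ$.

**Single-step version.** We need two lemmas, proved in Appendix A.2. The first says that changing $W$ has only a second-order effect on suboptimality.

**Lemma A.1.** *Let $(1-s)W\preceq W'\preceq(1+s)W$ with $0<s\le1/10$. If $P^\circ(\gamma,W)\succeq(1-s^2)P(K\mid\gamma,W)$, then $P^\circ(\gamma,W')\succeq(1-5s^2)P(K\mid\gamma,W')$.*

The second quantifies one inexact step near the optimum.

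**Lemma A.2.** *Let $0<\gamma<1$, $P=P(K\mid\gamma,W)\preceq4pI$ and $P^\circ=P^\circ(\gamma,W)\succeq(1-\theta)P$, where $\ell^2\theta<1$. Let $\widehat\Theta$ answer $\epsilon\text{-}\mathtt{Value}(K,\gamma,W)$, where $12p\sqrt\epsilon<1$. Then $K^+=-\widehat\Theta_{uu}^{-1}\widehat\Theta_{ux}$ satisfies*
$$P(K^+\mid\gamma,W)\preceq\frac{P^\circ+\ell^2\theta^2P}{1-12p\sqrt\epsilon}.$$

For $k\le k_0$ we have $\gamma_k=0$, so $\Theta$ does not depend on the controller. Since $K_{k+1}$ minimizes $\widehat\Theta[\cdot]$ in the semidefinite order, $P_k^+\preceq(1+\epsilon)P_k^\circ$. Thus $V_k\preceq(1+\epsilon)^2P_k^\circ$, and the round is accurate.

Now let $k\ge k_0$ and suppose rounds $0,\dots,k$ are accurate. In this version $\eta=s^2=1/(400\ell^2)$, so $P_k^\circ\succeq(1-s^2)P_k^+$. Lemma 2.1 d), Lemma A.1 and Proposition 2.3 iii) give, in turn,
$$P_{k+1}^\circ\succeq(1-\eta)P^\circ(\gamma_k,W_{k+1})\succeq(1-\eta)(1-5\eta)\widetilde P_k\succeq(1-10\eta)P_{k+1}.$$
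In particular $P_{k+1}\preceq2P_{k+1}^\circ\preceq4pI$.

Apply Lemma A.2 with $\theta=10\eta$. We have $\ell^2\theta=1/40$, $2\ell^2\theta^2=\eta/2$ and $12p\sqrt\epsilon\le0.24\eta$. Therefore
$$P_{k+1}^+\preceq\frac{1+\eta/2}{1-0.24\eta}P_{k+1}^\circ\preceq e^{0.98\eta}P_{k+1}^\circ.\tag{A.1}$$
Since $\epsilon\le0.02\eta$, round $k+1$ is accurate. ∎

### A.2 Tracking the optimum: proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* Let $\mathcal J$ and $\mathcal J'$ be the shaped costs for $W$ and $W'$. They are positive semidefinite quadratic forms on the same linear space of finite-cost trajectories, and $|\mathcal J'-\mathcal J|\le s\mathcal J$. We use the same letters for the associated bilinear forms.

Fix $x_0$. Let $\sigma$ be the trajectory of $K$ from $x_0$, and let $\zeta$ be any finite-cost trajectory from $0$. By hypothesis, $\mathcal J(\sigma+t\zeta)\ge(1-s^2)\mathcal J(\sigma)$ for every real $t$. Hence
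$$|\mathcal J(\sigma,\zeta)|\le s\sqrt{\mathcal J(\sigma)\mathcal J(\zeta)}.$$
By polarization, $|\mathcal J'(\sigma,\zeta)-\mathcal J(\sigma,\zeta)|$ satisfies the same bound. Consequently,
$$\mathcal J'(\sigma+\zeta)\ge\mathcal J'(\sigma)-4s\sqrt{\mathcal J(\sigma)\mathcal J(\zeta)}+(1-s)\mathcal J(\zeta)\ge\mathcal J'(\sigma)-\frac{4s^2}{1-s}\mathcal J(\sigma).$$
Now use $\mathcal J(\sigma)\le\mathcal J'(\sigma)/(1-s)$ and $4/(1-s)^2\le5$, and minimize over $\zeta$. ∎

*Proof of Lemma A.2.* We first analyze the exact step. Let $H=\Theta_{uu}$, $K'=-H^{-1}\Theta_{ux}$ and $\Delta=H^{1/2}(K-K')$. Completing the square, for $z=(x,u)$,
$$z^\top\Theta z=\|x\|_P^2-\|\Delta x\|^2+\|u-K'x\|_H^2.\tag{A.2}$$
Thus $\Theta[K']\preceq P$, and Lemma 2.1 a) gives $P':=P(K'\mid\gamma,W)\preceq P$. With $F=\sqrt\gamma F_{K'}$ we have $P-P'=\Delta^\top\Delta+F^\top(P-P')F$. Since $F$ is stable and $P'\succeq P^\circ$,
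$$\sum_{t\ge0}\|\Delta F^tx\|^2=\|x\|_{P-P'}^2\le\theta\|x\|_P^2.\tag{A.3}$$

For any trajectory, put $y_t=\gamma^{t/2}x_t$ and $v_t=\gamma^{t/2}H^{1/2}(u_t-K'x_t)$. Then $y_{t+1}=Fy_t+\sqrt\gamma BH^{-1/2}v_t$, and (A.2) becomes
$$\gamma^tc_t+\|y_{t+1}\|_P^2=\|y_t\|_P^2-\|\Delta y_t\|^2+\|v_t\|^2.\tag{A.4}$$
Note that $\gamma^tc_t\ge\|y_t\|^2$. If $y_0=0$, summing (A.4) therefore gives, for every $N$,
$$\|y_N\|_P^2+\sum_{t<N}\|y_t\|^2\le\sum_{t<N}\|v_t\|^2.\tag{A.5}$$

**An operator bound.** Let $\mathcal M$ map a square-summable sequence $v$ to $(\Delta y_t)_{t\ge0}$, with $y_0=0$. We claim that $\|\mathcal M\|\le\ell\sqrt\theta$.

Let $m_N$ be the norm of $\mathcal M$ restricted to times $0,\dots,N-1$, so that $m_1=0$. Cut time into blocks of length at most $N$. On each block, the output is the response to the inputs of that block plus the free response to the state at the start of the block. Over all blocks together, the first part has norm at most $m_N\|v\|$. By (A.3), the second part has squared norm at most $\theta\sum_t\|y_t\|_P^2$, where $t$ ranges over the starting times of the blocks.

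With two blocks of length $N$, (A.5) gives $m_{2N}\le m_N+\sqrt\theta$. Hence $m_{2^j}\le j\sqrt\theta$.

Now take $N=2^j$ with $j=\lceil\log_2(4p)\rceil\le\ell-1$. By (A.5), $\sum_{t\ge0}\|y_t\|_P^2\le4p\|v\|^2\le N\|v\|^2$. Some residue class modulo $N$ therefore contributes at most $\|v\|^2$ to this sum. Start the blocks at time $0$, where $y_0=0$, and at the times in that class. We obtain $\|\mathcal Mv\|\le(j+1)\sqrt\theta\|v\|$, which proves the claim.

**The exact step.** Put $m=\ell\sqrt\theta<1$. Sum (A.4) along the optimal trajectory from $x_0$, on which $y_t$ and $v_t$ decay geometrically. With $g=(\Delta F^tx_0)_{t\ge0}$,
$$\|x_0\|_{P-P^\circ}^2=\|g+\mathcal Mv\|^2-\|v\|^2\le(\|g\|+m\|v\|)^2-\|v\|^2\le\frac{\|g\|^2}{1-m^2}.$$
By (A.3), this says $(1-m^2)(P-P^\circ)\preceq P-P'$. Rearranging,
$$P'-P^\circ\preceq m^2(P-P^\circ)\preceq\ell^2\theta^2P.$$

**The query error.** We have
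$$\Theta[K^+]\preceq\widehat\Theta[K^+]\preceq\widehat\Theta[K']\preceq(1+\epsilon)\Theta[K'].$$
By (A.2), it follows that $(K^+-K')^\top H(K^+-K')\preceq\epsilon P$.

Let $\Theta'\preceq\Theta$ be the matrix of Definition 2.2 for $K'$. The triangle inequality in the norm of $\Theta'$ gives $\|x\|_{\Theta'[K^+]}\le\|x\|_{P'}+\sqrt\epsilon\|x\|_P$. Therefore
$$T_{K^+}((1-\gamma)W+\gamma P')=\Theta'[K^+]\preceq P'+3\sqrt\epsilon P\preceq P'+12p\sqrt\epsilon\,I.$$
Lemma 2.1 a) completes the proof. ∎

### A.3 Lower bound for unshaped annealing: proof of Proposition 2.2

Write $c=10^{-3}$ and $b=c/d$. The controller $-A/b$ shows that $\|P_\star\|\le1+e^2/b^2\le10^7d^2$.

Let $K$ be $d$-suboptimal at discount $\gamma$, and let $J(K\mid\gamma')<\infty$, so that $\gamma'\rho(F_K)^2<1$. We show that $\gamma'<1/2$ if $\gamma<e^{-2}$, and that $\gamma'<e^{10/d}\gamma$ otherwise. The first discount factor that reaches $e^{-2}$ is then below $1/2$, and at least $d\log(2)/10\ge d/15$ further rounds are needed.

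**Case $\gamma<e^{-2}$.** Under the controller $-I$, the diagonal entries of $\sqrt\gamma(A-bI)$ lie in $[0,1-b/e]$, so its cost is at most $2ed/b$. Hence $\|K\|_F^2\le J(K\mid\gamma)\le7d/b$, and
$$\rho(F_K)\ge\frac{\mathrm{tr}(A+bK)}d\ge e-1-\sqrt{7b}>1.6 .$$
This gives $\gamma'<1/2$.

**Case $\gamma\ge e^{-2}$.** Write $\sqrt\gamma=e^{-\tau/d}$ with $\tau\in[0,d]$. The problem splits into undiscounted scalar problems with coefficients $a_i=e^{(i-\tau)/d}$ and $\sqrt\gamma\,b$. By the scalar Riccati equation, the optimal closed-loop coefficient is $e^{-\phi_i}$, where $\phi_i>0$ and
$$\cosh\phi_i=\cosh\frac{i-\tau}d+\frac{\gamma b^2}{2a_i}.$$
Since $\gamma\le a_i$, and $\cosh(y+b)\ge\cosh y+b^2/2$ for $y\ge0$, we get $|i-\tau|\le d\phi_i\le|i-\tau|+c$.

Let $F_\circ=\mathrm{diag}(e^{-\phi_i})$ and $M_\circ=F_\circ^d$. Some index has $|i-\tau|\le1$, so
$$\|M_\circ\|_F^2\le\frac2{1-e^{-2}}<2.4,\qquad\mathrm{tr}\,M_\circ^3\ge e^{-3-3c}>0.049 .$$

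Let $D$ be the difference between $K$ and the optimal gain, and put $F=\sqrt\gamma F_K=F_\circ+\sqrt\gamma\,bD$. Completing the square shows that the suboptimality of $K$ is at least $\sum_t\|DF^t\|_F^2$. This sum is therefore at most $d$. For $M=F^d$, telescoping gives
$$\|M-M_\circ\|_F=\Big\|\sum_{t<d}F_\circ^{d-1-t}(F-F_\circ)F^t\Big\|_F\le b\sum_{t<d}\|DF^t\|_F\le bd=c .$$

Both $M$ and $M_\circ$ have Frobenius norm at most $2$, so $\mathrm{tr}\,M^3\ge0.049-12c=0.037$. Schur's inequality gives $\mathrm{tr}\,M^3\le\rho(M)\|M\|_F^2\le4\rho(M)$. Hence $\rho(M)>e^{-5}$, and $\gamma'/\gamma<\rho(F)^{-2}<e^{10/d}$. ∎

### A.4 Properties of the shaped objective: proof of Lemma 2.1

Let $\lambda=1-\gamma$ and $C=I+K^\top K+\lambda F_K^\top WF_K\succeq I$. Then $P(K\mid\gamma,W)=\sum_t\gamma^t(F_K^t)^\top CF_K^t$.

For a), the hypothesis implies $(1-\xi)C+\gamma F_K^\top UF_K\preceq U$. Iterating this bounds every partial sum by $U/(1-\xi)$. Part b) holds term by term. Part c) follows from a) with $K=K_\star$, $U=2P_\star$ and $\xi=0$.

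For d), every term in the cost of a trajectory at $\gamma'$ is at least $1-\eta$ times the corresponding term at $\gamma$. This gives the first claim. For the second, let $P=P(K\mid\gamma,W)\preceq4W$ and $c=1/(1-4\eta)$. Since $\gamma'=\gamma+\eta\lambda$,
$$(1-\gamma')W+\gamma'cP\preceq\lambda(1+4c\eta)W+c\gamma P=c(\lambda W+\gamma P).$$
Applying $T_K$ gives a matrix bounded by $cP$, and a) applies with $U=cP$. ∎

## B Deferred Proofs for the Nonlinear Setting

### B.1 Shaped annealing on nonlinear systems: proof of Theorem 2

We check that each query satisfies the hypotheses of Proposition 3.2, provided all earlier queries were answered correctly. Proposition 2.3 gives $W_k\preceq2pI$, and the stopping rule gives $1-\gamma_k\ge\eta/(12p)$.

For $k\le k_0$ we have $\gamma_k=0$. For $k>k_0$, Proposition 2.3 iii) gives $P_k\preceq4W_k/(1-4\eta)$, and (A.1) gives $P_k^+\preceq e^\eta P_k$. Since $\eta\le1/80$, both matrices are at most $5W_k$.

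Divide the failure probability $\delta$ equally among the $O(\ell^3)$ queries, and use fresh rollouts for each. With probability at least $1-\delta$, the run is a valid run on the linear system $(A,B)$. Theorem 1 then gives b) and $\|P_{\widehat K}\|\le2\|P_\star\|$. Lemma 3.3 gives a), and Proposition 3.2 gives c). ∎

### B.2 Region of attraction: proof of Lemma 3.3

Let $P=P_K$, $z=(x,Kx)$ and $w=\|x\|_P$. Suppose
$$0<w\le\min\{r_{\rm nl}/\sqrt2,\ 1/(4\beta_{\rm nl}\sqrt q)\}.$$
We have $w^2/q\le\|z\|^2\le w^2$, so (3.1) applies. Moreover, $\|F_Kx\|_P^2=w^2-\|z\|^2$. Therefore
$$\|G(z)\|_P\le w-\frac{\|z\|^2}{2w}+\sqrt q\,\beta_{\rm nl}\|z\|^2\le w-\frac{\|z\|^2}{4w}\le\Big(1-\frac1{4q}\Big)w .$$
The upper bound on $w$ holds initially on the stated radius, and this inequality preserves it. The claim follows from $\|x\|\le\|x\|_P\le\sqrt q\|x\|$. ∎

## C Implementing Value Queries: Proof of Proposition 3.2

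Set
$$\nu=\frac\epsilon{4n},\qquad\Lambda=\frac{20pa^2}\nu,\qquad\Gamma=24a\sqrt p\,\Lambda^{10}.$$
Use rollouts of length $L=1$ if $\gamma=0$, and of length $L=1+\lceil5\lambda^{-1}\log\Lambda\rceil$ otherwise. Take
$$r\le\min\Big\{\frac{r_{\rm nl}}{3\Gamma},\ \frac\nu{96pL^2\beta_{\rm nl}\Gamma^4}\Big\}.$$
Let $\mathcal C(z_0)=\sum_{t<L}\gamma^tc_t$ be the cost observed on $G$ from $z_0=(x_0,u_0)$, with $u_t=Kx_t$ for $t\ge1$. We first show that
$$|\mathcal C(z_0)-z_0^\top\Theta z_0|\le\nu r^2\qquad\text{whenever }\|z_0\|=r.\tag{C.1}$$
If $\gamma=0$, then (3.1) bounds the left side by $6pa\beta_{\rm nl}r^3\le\nu r^2$. So assume $\gamma>0$, in which case $P\preceq10pI$.

**Truncation.** Let $\bar z_t=(\bar x_t,\bar u_t)$ be the corresponding rollout of the linearization. By Lemma 3.1, the omitted part of its cost is
$$\gamma^L\|\bar x_L\|_P^2\le e^{-\lambda(L-1)/5}\|\bar x_1\|_P^2\le10pa^2r^2/\Lambda=\nu r^2/2 .$$
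For linear systems this proves (C.1) for every $r$.

**Linearization.** Let $E_t$ be the map $x\mapsto(F_K^tx,KF_K^tx)$. Since $I+K^\top K\preceq P$, Lemma 3.1 gives $\|E_t\|\le\sqrt{10p}\,e^{2\lambda t}\le\Gamma/a$ for $t<L$. Hence $\|\bar z_t\|\le\Gamma r$ for $t\le L$.

The true rollout satisfies $z_t-\bar z_t=\sum_{j<t}E_{t-1-j}f(z_j)$. Suppose $\|z_j\|\le2\Gamma r$ for all $j<t$, where $t\le L$. Then (3.1) applies to these points, and
$$\|z_t-\bar z_t\|\le4L\beta_{\rm nl}\Gamma^3r^2\le\Gamma r .$$
By induction this bound holds for all $t\le L$.

The truncated cost is a sum of $2L$ quadratic forms of norm at most $2p$, each in a single $z_t$. The two truncated costs therefore differ by at most
$$2L\cdot2p\cdot3\Gamma r\cdot4L\beta_{\rm nl}\Gamma^3r^2\le\nu r^2/2 .$$
This proves (C.1).

**Regression.** The remaining argument is a standard one for least squares (Cohen et al., 2013). Let $D=n(n+1)/2$ and $N=\lceil8D\log(D/\delta)\rceil$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from the unit sphere of $\mathbb R^n$. Let $\widetilde\Theta$ be a symmetric matrix minimizing
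$$\sum_{i=1}^N\big(\omega_i^\top\widetilde\Theta\omega_i-\mathcal C(r\omega_i)/r^2\big)^2 .$$
Put $E=\widetilde\Theta-\Theta$. The vector $(\omega_i^\top E\omega_i)_i$ is an orthogonal projection of the vector of observation errors. By (C.1), $\frac1N\sum_i(\omega_i^\top E\omega_i)^2\le\nu^2$.

Let $\varphi(\omega)\in\mathbb R^D$ list an orthonormal basis of the quadratic forms under the uniform distribution on the sphere. By rotation invariance, $\|\varphi(\omega)\|^2=D$ for every $\omega$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following: an average of $N$ independent positive semidefinite $D\times D$ matrices, each with mean $I$ and norm at most $D$, is at least $I/2$ with probability at least $1-De^{-N/(8D)}$.

Apply this to the matrices $\varphi(\omega_i)\varphi(\omega_i)^\top$. With probability at least $1-\delta$, the empirical mean square of every quadratic form is at least half of its population mean square. On this event, since $n\ge2$,
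$$\nu^2\ge\frac12\,\mathbb E_\omega(\omega^\top E\omega)^2=\frac{2\|E\|_F^2+(\mathrm{tr}\,E)^2}{2n(n+2)}\ge\frac{\|E\|_F^2}{2n^2}.$$
Thus $\|E\|\le\sqrt2\,n\nu\le\epsilon/2$. Return $\widehat\Theta=\widetilde\Theta+(\epsilon/2)I$. Because $\Theta\succeq I$, we have $\Theta\preceq\widehat\Theta\preceq\Theta+\epsilon I\preceq(1+\epsilon)\Theta$. ∎
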